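# A Short Regret Analysis for Combinatorial Reinforcement Learning with Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit episodic reinforcement learning in which an agent offers assortments and a user chooses from them according to a multinomial logistic (MNL) model. Lee and Oh (2025a) introduced the algorithm MNL-VQL for this problem, with a regret bound whose leading terms are $d\sqrt{HK}+\sqrt{d_\nu HK\log\mathcal N}$. We prove the bound in seven short lemmas, citing only Freedman's inequality and the confidence ellipsoid for the MNL parameter. The proof needs no second-moment completeness and reduces the $H^5$ in the lower-order term to $H^3$. It applies to a modified MNL-VQL that uses the same oracles, and it counts the utility bonuses as part of the bonus class. That count, and some of the modifications, repair gaps in the original argument.

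## 1. Introduction

In *combinatorial RL with preference feedback*, an action is a set of items. The user picks one of them or declines, and this choice determines the reward and the law of the next state. The agent must learn both the user's preferences and the long-term value of each item, without enumerating assortments.

The main theorem of Lee and Oh (2025a, Theorem 5.1) bounds the regret of this problem. Its proof uses twenty-four auxiliary statements, six of them imported from the analysis of VO$Q$L (Agarwal et al., 2023). The length has three sources:

1. comparing optimistic and true choice probabilities without paying for the curvature constant $\kappa$;
2. controlling variances of value functions that change in every episode;
3. counting exploratory episodes under a decaying threshold.

**Technical novelties.** For (1), we discard the few steps at which some offered utility is very uncertain. At all other steps the relevant choice distributions agree up to constant factors, so one covariance bound replaces the second-order expansion. For (2), we sum variances only for the optimal value function, where the choice and transition variances telescope together. For (3), we use a fixed threshold on the width of the value interval at the chosen item. The regret, the widths and the number of exploratory steps are then all controlled by a single error sum, which satisfies a quadratic inequality.

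The paper makes two contributions.

- It gives a short proof of the regret bound (Theorem 5.1), including the weighted-regression analysis that the original proof imports.
- It identifies three corrections to the original statement and algorithm, and says exactly how the corrected theorem differs from the printed one (Section 5.2).

## 2. Related Work

**MNL bandits.** Monotonicity of the optimal revenue in the preference weights appears in Agrawal et al. (2019). We extend it to an outside option of arbitrary value. The estimator and the use of centered features come from Lee and Oh (2024). Variance-dependent MNL regret is due to Lee and Oh (2025b), who, like Faury et al. (2022), treat rounds of high uncertainty separately. We make that separation only in the analysis.

**RL with function approximation.** Our architecture is that of Agarwal et al. (2023), who build on Hu et al. (2022): three value sequences and a switch to an overly optimistic policy. Splitting a regression target into $V^\star$ and a small residual goes back to Azar et al. (2017), and uncertainty-dependent weights to Zhou and Gu (2022). The law of total variance is used as in Lattimore and Hutter (2012). He et al. (2023) and Zhao et al. (2024) use monotone estimates and rare updates in place of over-optimism.

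Two recent papers are close in technique. Zhao et al. (2026) use self-bounding arguments for linear MDPs. Li et al. (2026) trigger exploration in linear Markov games by a fixed threshold on an uncertainty envelope at the initial state. Neither treats assortments or general function classes.

## 3. Problem Setting

### 3.1. Combinatorial MDPs with Preference Feedback

Let $\mathcal S$ be the state space and $\mathcal I$ a finite item set containing an outside option $a_0$. The assortments are $\mathcal A=\{A\subseteq\mathcal I: a_0\in A,\ 2\le |A|\le M\}$.

Episode $k\in[K]$ starts at a state $s_1^k$ that may depend on the past. At step $h\in[H]$ the agent offers $A_h^k$ and the user chooses $a_h^k\in A_h^k$. With $z_h^k=(s_h^k,a_h^k)$, the next state is $s_{h+1}^k\sim\mathbb P_h(\cdot\mid z_h^k)$ and the reward is $r_h^k=r_h(z_h^k,s_{h+1}^k)$. Rewards are nonnegative and total at most $1$ along every trajectory, so all values lie in $[0,1]$.

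Write $\mathbb P_hV(z)=\mathbb E[V(s')\mid z]$ and $\mathcal T_hV(z)=\mathbb E[r_h+V(s')\mid z]$. The optimal state values are $V_h^\star$, and the optimal item values are $\bar Q_h^\star=\mathcal T_hV^\star_{h+1}$. If $\mathbb E_k$ denotes expectation given the history through $s_1^k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\mathbb E_k\sum_{h=1}^H r_h^k\Big).$$

### 3.2. Multinomial Logistic Preference Model

**Assumption 3.1.** A known map $\phi:\mathcal S\times\mathcal I\to\mathbb R^d$ satisfies $\|\phi\|_2\le1$ and $\phi(s,a_0)=0$. Let $p_\theta(a\mid s,A)\propto\exp(\phi(s,a)^\top\theta)$ on $A$. Choices at step $h$ follow $p_{\theta_h^\star}$, where $\theta_h^\star\in\Theta=\{\theta:\|\theta\|_2\le B\}$ and $B=O(1)$.

Let $\kappa>0$ be a lower bound on $p_\theta(a\mid s,A)\,p_\theta(a_0\mid s,A)$ over all $\theta\in\Theta$, $s$, $A$ and $a\in A\setminus\{a_0\}$.

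For utilities $u:\mathcal I\to\mathbb R$ with $u(a_0)=0$ and item values $f:\mathcal I\to[0,1]$, define
$$R(A,u,f)=\frac{\sum_{a\in A}e^{u(a)}f(a)}{\sum_{a\in A}e^{u(a)}},\qquad \Psi(u,f)=\max_{A\in\mathcal A}R(A,u,f).$$
We apply these state by state. Thus $V_h^\star=\Psi(u_h^\star,\bar Q_h^\star)$, where $u_h^\star=\phi^\top\theta_h^\star$.

### 3.3. Function Approximation for Item Values

Put $\zeta=1/(KH)$.

**Assumption 3.2 (Completeness).** Each class $\mathcal F_h$ consists of at most $\mathcal N$ functions $\mathcal S\times\mathcal I\to[0,L]$, where $1\le L=O(1)$. For every $V:\mathcal S\to[0,1]$, some $f\in\mathcal F_h$ has $\|f-\mathcal T_hV\|_\infty\le\zeta$.

Given weighted data $(z_\tau,\sigma_\tau)_{\tau<k}$, let
$$\|g\|_k^2=\sum_{\tau<k}\frac{g(z_\tau)^2}{\sigma_\tau^2},\qquad D_k(z)=\max_{g\in\mathcal F_h-\mathcal F_h}\frac{|g(z)|}{\sqrt{1+\|g\|_k^2}}.$$
The next two definitions are those of Agarwal et al. (2023), with the parameters used by Lee and Oh (2025a).

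**Definition 3.3 (Generalized Eluder dimension).** Let $\nu=1/\sqrt{KH}$. Let $\dim_{\nu,K}(\mathcal F_h)$ be the supremum of $\sum_{k\le K}\min\{1,D_k(z_k)^2/\sigma_k^2\}$ over all sequences with $\sigma_k\ge\nu$. Its average over $h$ is $d_\nu$.

**Definition 3.4 (Consistent bonus oracle).** Given weighted data, a fit $\hat f\in\mathcal F_h$ and a radius $\beta\ge1$, the oracle returns a function $b$ from a fixed class $\mathcal W$ such that
$$\max\{|f(z)-\hat f(z)|:f\in\mathcal F_h,\ \|f-\hat f\|_k\le\beta\}\le b(z)\lesssim\beta\,(D_k(z)+\zeta).$$
At a fixed radius, appending data and refitting does not increase $b$ at any point.

Throughout, $\lesssim$ hides only constants depending on $B$, $L$ and the oracle.

## 4. Algorithm

Before episode $k$, the agent performs Steps 2–4 for $h=H,\dots,1$, starting from $V^k_{H+1,j}=0$. During the episode it performs Steps 5 and 6 and the update in Step 1. Every quantity below carries indices $k,h$, which we omit when they are clear.

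**Step 1. Online estimation of utilities.** As in MNL-VQL, let $\mathcal L^k(\theta)=-\log p_\theta(a_h^k\mid s_h^k,A_h^k)$, start from $\theta^1\in\Theta$ and $\mathbf H^1=\lambda I$, and set
$$\theta^{k+1}=\arg\min_{\theta\in\Theta}\ \langle\nabla\mathcal L^k(\theta^k),\theta\rangle+\tfrac1{2\eta}\|\theta-\theta^k\|^2_{\mathbf H^k+\eta\nabla^2\mathcal L^k(\theta^k)},\qquad \mathbf H^{k+1}=\mathbf H^k+\nabla^2\mathcal L^k(\theta^{k+1}).$$

**Proposition 4.1** (Lee and Oh, 2025b, Theorem 4.2, with a union bound over $h$). *Under Assumption 3.1 there are $\eta>0$ and $\lambda\ge1$, depending only on $B$ and $d$, and a radius $1\le\alpha=O(\sqrt{d\log(2KH/\delta)})$, such that with probability at least $1-\delta/3$,*
$$\|\theta_h^k-\theta_h^\star\|_{\mathbf H_h^k}\le\alpha\qquad\text{for all }k\le K+1,\ h\le H.\tag{1}$$

The earlier tuning of Lee and Oh (2024, Lemma 1), which MNL-VQL uses, would serve equally well. Its radius is $O(\sqrt d\log K\log M)$, suppressing logarithms of $H/\delta$. For $c\in\{\pm1,\pm3\}$ define the utilities
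$$u_c=\phi^\top\theta+c\,\alpha\|\phi\|_{\mathbf H^{-1}}.$$

**Parameters.** Let $\mathcal N_{\mathcal W}\le|\mathcal W|$ be the size of a $\zeta/4$-net of $\mathcal W$ in the supremum norm. Let $\mathcal N_u$ be the size of such a net for the possible tuples $(u_c)_c$. Rounding $\theta$ and $\mathbf H^{-1/2}$ gives $\log\mathcal N_u=O(d^2\log(2\alpha KH))$. Set
$$\mathcal N_b=\mathcal N_{\mathcal W}\mathcal N_u,\qquad \ell=\log\frac{\mathcal NKH}{\delta},\qquad \ell_b=\log\frac{\mathcal N\mathcal N_bKH}{\delta},\qquad \Lambda=\frac{\ell_b}{\ell},\qquad \varepsilon=\frac1{\Lambda H}.$$

**Step 2. Regression.** To fit a target $V$ means to regress $r_h^\tau+V(s_{h+1}^\tau)$ on $z_h^\tau$, for $\tau<k$, by least squares over $\mathcal F_h$. Let $C$ be a sufficiently large constant.

- Fit $V^k_{h+1,1}$ with weights $(\bar\sigma_h^\tau)^{-2}$, obtaining $\hat f_1$. Let $b_1$ be $\zeta$ plus its oracle bonus at radius $C\sqrt\ell$.
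- Fit $V^k_{h+1,2}$, $V^k_{h+1,-2}$ and $(V^k_{h+1,2})^2/3$ with unit weights, obtaining $\hat f_2$, $\hat f_{-2}$ and $\hat g$. Let $b_2$ be $\zeta$ plus the maximum of their three oracle bonuses at radius $C\sqrt{\ell_b}$.

**Step 3. Item values.** With $[\,\cdot\,]$ denoting truncation to $[0,1]$, the optimistic, overly optimistic and pessimistic values are
$$f_1=[\hat f_1+b_1],\qquad f_2=[\hat f_2+2b_1+b_2],\qquad f_{-2}=[\hat f_{-2}-b_2].$$
The *width* is $\Delta=[\hat f_2-\hat f_{-2}+2b_1+2b_2]$.

**Step 4. State values.** Set
$$V_{h,1}=\max_{c=\pm1}\Psi(u_c,f_1),\qquad V_{h,2}=\max_{c=\pm3}\Psi(u_c,f_2),\qquad V_{h,-2}=\min_{c=\pm1}\Psi(u_c,f_{-2}).$$
Evaluating $\Psi$ is a cardinality-constrained MNL assortment problem, which takes polynomial time (Davis et al., 2013).

**Step 5. Exploration policy.** Let $J_h=1$ if $\Delta_{h'}(z_{h'})>\varepsilon$ at some step $h'\le h$ of the current episode, and let $J_h=0$ otherwise. In particular $J_0=0$. At step $h$, put $j_h=1+J_{h-1}$ and offer an assortment attaining $V_{h,j_h}(s_h)$.

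**Step 6. Weights.** Let $\hat v=\min\{4,\ 3(\hat g+b_2)-f_{-2}^2\}$. Evaluating at $z_h^k$, with $D_k$ computed from the weighted data, set
$$\sigma^2=\max\{1/H,\ \hat v,\ \Lambda\Delta\},\qquad\bar\sigma^2=\max\{\sigma^2,\ \Lambda\sqrt\ell\,D_k\}.$$

## 5. Main Results

### 5.1. Non-linear Function Approximation

**Theorem 5.1.** *Suppose Assumptions 3.1 and 3.2 hold and the bonus oracle is consistent. Let $\Gamma=\alpha^2d\log(1+K)=\tilde O(d^2)$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, the algorithm of Section 4 satisfies*
$$\mathrm{Regret}(K)\lesssim\underbrace{\sqrt{\Gamma HK}+\frac{\Gamma H}{\kappa}+\Gamma H^2}_{\text{preference model}}+\underbrace{\sqrt{d_\nu HK\ell}+\frac{d_\nu H^3\ell_b^2}{\ell}}_{\text{item values}}.$$

**Discussion of Theorem 5.1.** Appendix A contains the proof. In this notation, and with their radius $\alpha$, the formal bound of Lee and Oh (2025a) is
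$$\sqrt{\Gamma HK}+\Gamma H^2/\kappa+\sqrt{d_\nu HK\ell}+d_\nu H^5\ell\,\ell_b^2 .$$
The leading terms agree, including their logarithms. For the same $\mathcal N_b$, each of our lower-order terms is at most theirs. We do not assume their second-moment completeness.

### 5.2. Technical Comparison to Lee and Oh (2025a)

We keep the estimator, the oracles, the three item-value sequences and the rule for $V_{h,1}$. We simplify the weights and the switching rule for convenience. Three other differences are corrections.

**Completeness.** The printed hypothesis asks a finite class to contain every $\mathcal T_hV$ exactly. Constant functions $V$ already give infinitely many backups, so it cannot hold literally. We allow an error $\zeta$, in line with Agarwal et al. (2023) and with the covers Lee and Oh use for linear MDPs.

**Auxiliary values.** The printed algorithm uses optimistic choice probabilities of the same radius in all three sequences. Then $V_{h,-2}$ need not be below $V_h^\star$: with one item of value $1$ and an outside option of value $0$, it is the optimistic purchase probability. Nor need $V_{h,2}$ dominate later values of $V_{h,1}$. The imported monotonicity lemma needs both properties, and Step 4 restores them. We make no claim about the pseudocode exactly as printed.

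**The bonus class.** The regression targets depend on $\theta$ and $\mathbf H$, which the imported union bound does not count. We therefore include $\mathcal N_u$ in $\mathcal N_b$.

Under the printed convention $\mathcal N_b=|\mathcal W|$, our bound has the additional lower-order term $\tilde O(d^4d_\nu H^3/\ell)$. Up to logarithms, the printed bound absorbs this term if $d^2\le H\ell\log(\mathcal N|\mathcal W|)$ or $K\ge d^6d_\nu^2H^5/\ell^2$. Outside these ranges we do not recover the printed lower-order term under that convention. Because of the omission, the original argument does not establish it either.

### 5.3. Linear MDPs with Preference Feedback

In a linear MDP with features $\psi\in\mathbb R^{d_{\rm lin}}$ and $\|\psi\|_2\le1$, every backup has the form $\mathcal T_hV=\psi^\top w$ with $\|w\|_2\le2\sqrt{d_{\rm lin}}$.

**Corollary 5.2.** *For linear MDPs, with probability at least $1-\delta$,*
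$$\mathrm{Regret}(K)=\tilde O\big((d+d_{\rm lin})\sqrt{HK}+d^2H/\kappa+(d+d_{\rm lin})^4H^3\big).$$

*Proof.* Take for $\mathcal F_h$ a $\zeta$-net of these linear functions with values in $[0,2]$. Appendix A remains valid if $D_k$ is replaced throughout by the upper bound $\|\psi\|_{\Sigma_k^{-1}}$, where $\Sigma_k=I/(16d_{\rm lin})+\sum_{\tau<k}\psi(z_\tau)\psi(z_\tau)^\top/\sigma_\tau^2$. The bonus $\sqrt{1+\beta^2}\,\|\psi\|_{\Sigma_k^{-1}}$ is consistent. The usual potential and covering bounds give $d_\nu=\tilde O(d_{\rm lin})$, $\ell=\tilde\Theta(d_{\rm lin})$ and $\ell_b=\tilde O(d_{\rm lin}^2+d^2)$. ∎

## 6. Conclusion

The regret analysis uses the assortment structure through two elementary facts: the optimal assortment value is monotone in the utilities, and the derivative of an assortment's value is a covariance. The remaining estimates close in one self-bounding inequality. Whether the utility class can be removed from the lower-order term remains open.

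## Appendix A. Proof of Theorem 5.1

### A.1. Notation and Preliminaries

Since the regret is at most $K$, we may assume $KH\ge4$. Then $\ell\ge1$. Also $d_\nu\ge1$, because $\mathcal F_h$ approximates both $\mathcal T_h0$ and $\mathcal T_h0+1$. We may further assume $\Lambda\le K$, since otherwise the last term of the bound exceeds $K$.

At a given step, $p$ denotes the true choice distribution on the offered assortment. We write $\bar b_i=\min\{1,b_i\}$. For a per-step quantity $Y$, let
$$\textstyle\sum Y=\sum_{k,h}Y_h^k,\qquad\langle Y\rangle=\sum_k\mathbb E_k\sum_hY_h^k,$$
where functions are evaluated along the trajectory.

We use Freedman's inequality in the form of Beygelzimer et al. (2011, Theorem 1). If $X_1,\dots,X_n$ are martingale differences with $|X_\tau|\le1/\gamma$, then with probability at least $1-\delta'$,
$$\sum_\tau X_\tau\le\gamma\sum_\tau\mathbb E[X_\tau^2\mid\text{past}]+\frac{\log(1/\delta')}{\gamma}.\tag{2}$$

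If $p_t\propto e^{u+tw}$ on $A$, differentiation gives
$$\tfrac{d}{dt}R(A,u+tw,f)=\operatorname{Cov}_{p_t}(f,w).\tag{3}$$
Hence $\Psi$ is $1$-Lipschitz in $u$ for the supremum norm, as it is in $f$. Rounding the bonuses and utilities to their nets shows that every target in Step 2 is within $\zeta$ of a fixed set $\mathcal V$ of $[0,1]$-valued functions, with $\log|\mathcal V|\lesssim\ell_b$.

Finally, define
$$v_h(z)=\mathbb E\big[3r_h+V_{h+1}^\star(s')^2\mid z\big]-\bar Q_h^\star(z)^2 .$$
Since $(r+V)^2\le3r+V^2$ for $r,V\in[0,1]$, we have $\operatorname{Var}(r_h+V^\star_{h+1}(s')\mid z)\le v_h(z)\le4$.

### A.2. Confidence Intervals and Good Events

**Lemma A.1 (Regression).** *With probability at least $1-\delta/3$, the following hold for all $k$ and $h$.*

*(a) Each unweighted fit with target $V$ is within $b_2$ of $\mathcal T_hV$ everywhere.*

*(b) Let $V=V^k_{h+1,1}$. If $v_h(z_h^\tau)$ and $\Lambda\,\mathbb P_h(V-V^\star_{h+1})^2(z_h^\tau)$ are at most $(\bar\sigma_h^\tau)^2$ for all $\tau<k$, then $|\hat f_1-\mathcal T_hV|\le b_1$ everywhere.*

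*Proof.* Fix $k$ and $h$, and let $\xi_\tau(V)=r_h^\tau+V(s_{h+1}^\tau)-\mathcal T_hV(z_h^\tau)$. For fixed $V$, this is centered given the history through $z_h^\tau$, which also determines $\bar\sigma_h^\tau$.

Consider a fit $\hat f$ with target $V$ and weights $\omega_\tau\le H$. Choose $V'\in\mathcal V$ within $\zeta$ of $V$ and $f\in\mathcal F_h$ within $\zeta$ of $\mathcal T_hV$. Put $g=\hat f-f$. Comparing the losses of $\hat f$ and $f$, and using $\sum_\tau\omega_\tau\le1/\zeta$, gives
$$\|g\|_k^2\le2\sum_{\tau<k}\omega_\tau g(z_h^\tau)\,\xi_\tau(V')+6L.\tag{4}$$
By Definition 3.4, it suffices to show that $\|g\|_k$ is at most the radius in Step 2.

(a) Apply (2) with $\gamma=1/(4L)$, taking a union bound over $g,V',k,h$. Since $|\xi_\tau|\le2$ and its conditional variance is at most $1$, the sum in (4) is at most $\|g\|_k^2/4+O(\ell_b)$. Thus $\|g\|_k\lesssim\sqrt{\ell_b}$.

(b) For fixed $g\in\mathcal F_h-\mathcal F_h$ and an integer $1\le\rho\le L\sqrt{KH}+2$, put
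$$w_\tau=\omega_\tau g(z_h^\tau)\,\mathbf 1\{1+\|g\|_\tau^2\le\rho^2\}.$$
These coefficients are predictable. The definition of $D_\tau$ and Step 6 give $|w_\tau|\le\rho/(\Lambda\sqrt\ell)$. Apply (2) to two sequences:

- to $w_\tau\xi_\tau(V^\star_{h+1})$ with $\gamma=\sqrt\ell/(2\rho)$, where the union bound over $g,\rho,k,h$ costs $O(\ell)$;
- to $w_\tau(\xi_\tau(V')-\xi_\tau(V^\star_{h+1}))$ with $\gamma=\Lambda\sqrt\ell/(2\rho)$, where including $V'$ raises the cost to $O(\Lambda\ell)$.

Now take the actual $g$ and $V'$, and $\rho=\lceil(1+\|g\|_k^2)^{1/2}\rceil$. Every indicator equals $1$. By hypothesis, the conditional variances of the first sequence sum to at most $\rho^2$. Those of the second sum to at most $4\rho^2/\Lambda$, because
$$\mathbb P_h(V'-V^\star_{h+1})^2\le2\,\mathbb P_h(V-V^\star_{h+1})^2+2\zeta^2\quad\text{and}\quad\zeta^2\le\frac1{\Lambda H}\le\frac{(\bar\sigma_h^\tau)^2}{\Lambda}.$$
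Both sums are therefore $O(\rho\sqrt\ell)$. Then (4) yields $\rho^2\lesssim\rho\sqrt\ell$, so $\|g\|_k\lesssim\sqrt\ell$. ∎

For $Y\in[0,4]$, applying (2) with $\gamma=1/(8H)$ to the centered episode totals, with both signs, gives
$$\langle Y\rangle\lesssim\textstyle\sum Y+H\ell,\qquad\sum Y\lesssim\langle Y\rangle+H\ell.\tag{5}$$
We need (5) for $v$, $\Delta$, $J$, $\bar b_1$, $J\bar b_2$ and the quantities $\chi$ and $x^2$ defined below. These hold together with probability at least $1-\delta/3$.

From now on we assume (1), (5) and the conclusions of Lemma A.1. The estimates of episode $k$ are fixed before it starts, so pointwise inequalities between them may be integrated under $\mathbb E_k$.

### A.3. Bounds for the MNL Preference Model

**Lemma A.2 (Monotonicity).** *For fixed $f$, the map $u\mapsto\Psi(u,f)$ is either nondecreasing or nonincreasing. Hence, if $u^-\le u\le u^+$, then $\Psi(u,f)$ lies between $\Psi(u^-,f)$ and $\Psi(u^+,f)$.*

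*Proof.* Let $A$ attain $t=\Psi(u,f)$. For any $A'$ and $u'$, we have $R(A',u',f)\ge t$ exactly when
$$\sum_{a\in A'}e^{u'(a)}(f(a)-t)\ge0.$$
This sum is zero at $(A,u)$.

Suppose some $a\ne a_0$ has $f(a)\ge f(a_0)$. Then $t\ge f(a_0)$, so some item of $A\setminus\{a_0\}$ has value at least $t$. Delete the items of $A\setminus\{a_0\}$ with value below $t$. Neither this deletion nor raising the remaining utilities decreases the sum. So $\Psi$ is nondecreasing.

Otherwise every $a\in A\setminus\{a_0\}$ has $f(a)\le t$, since $\{a_0,a\}$ would beat $A$ if $f(a)>t$. Lowering the utilities then does not decrease the sum. So $\Psi$ is nonincreasing. ∎

At step $(k,h)$, write $\|\cdot\|$ for the $(\mathbf H_h^k)^{-1}$-norm. Let $\chi=1$ if some offered item has $\alpha\|\phi\|>1$, and $\chi=0$ otherwise. Define $x\in[0,1]$ by
$$x^2=(1-\chi)\,\alpha^2\,\mathbb E_p\|\phi-\mathbb E_p\phi\|^2.$$

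**Lemma A.3 (Choice error).** *For the offered assortment $A$, every $f:\mathcal I\to[0,1]$ and every $c\in\{\pm1,\pm3\}$,*
$$|R(A,u_c,f)-\mathbb E_pf|\lesssim x\sqrt{\operatorname{Var}_pf}+\chi.$$
*Moreover, $\sum x^2\lesssim\Gamma H$ and $\sum\chi\lesssim\Gamma H/\kappa$.*

*Proof.* We twice use the fact that $q\le C'q'$ implies $\operatorname{Var}_q\le C'\operatorname{Var}_{q'}$. This holds because the mean minimizes the expected squared distance.

The first claim is trivial if $\chi=1$, so let $\chi=0$. By (1), $w=u_c-u^\star$ is a $4\alpha$-Lipschitz function of $\phi$ that vanishes at $0$. Thus $|w|\le4$ on $A$ and $\operatorname{Var}_pw\le16x^2$. For $t\in[0,1]$, the distribution $p_t\propto e^{u^\star+tw}$ is at most $e^8p$. Cauchy–Schwarz gives $|\operatorname{Cov}_{p_t}(f,w)|\lesssim x\sqrt{\operatorname{Var}_pf}$, and we integrate (3).

For the sums, fix $h$ and let $q$ be the choice distribution under $\theta^{k+1}$. Then $\mathbf H^{k+1}-\mathbf H^k=\operatorname{Cov}_q(\phi)$. Put $y_k=\mathbb E_q\|\phi-\mathbb E_q\phi\|^2\le1$. Since $\det\mathbf H^{k+1}\ge(1+y_k)\det\mathbf H^k$,
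$$\sum_ky_k\le2\log\frac{\det\mathbf H^{K+1}}{\det\mathbf H^1}\le2d\log(1+K).$$
If $\chi=0$, then (1) and $\mathbf H^{k+1}\succeq\mathbf H^k$ give $|\phi^\top(\theta^{k+1}-\theta^\star)|\le1$ on $A$. Hence $p\le e^2q$ and $x^2\le e^2\alpha^2y_k$. If $\chi=1$, then
$$y_k=\tfrac12\sum_{a,a'\in A}q(a)q(a')\|\phi(a)-\phi(a')\|^2\ge\kappa\max_{a\in A}\|\phi(a)\|^2\ge\kappa/\alpha^2.$$
Summing over $k$ and $h$ proves both bounds. ∎

### A.4. Optimism

**Lemma A.4.** *For all $h$ and all $\tau\le k$,*
$$f^k_{h,-2}\le\bar Q_h^\star\le f^k_{h,1}\le f^\tau_{h,2},\qquad V^k_{h,-2}\le V_h^\star\le V^k_{h,1}\le V^\tau_{h,2}.\tag{6}$$
*In every episode we also have $|\hat f_1-\mathcal T_hV_{h+1,1}|\le b_1$ and, with $G=\mathbb P_h(V_{h+1,2}-V_{h+1,-2})$,*
$$\max\{G,\ f_2-f_{-2}\}\le\Delta\le G+2\bar b_1+4\bar b_2,\tag{7}$$
$$v\le\hat v\le v+4\Delta+6\bar b_2.\tag{8}$$

*Proof.* We induct downward on $h$, for all episodes at once. Assume the state-value inequalities at $h+1$; they are trivial at $H+1$.

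By Lemma A.1(a), $\hat f_2+b_2$ exceeds $\mathcal T_hV_{h+1,2}$ by an amount in $[0,2b_2]$. Likewise $\hat f_{-2}-b_2$ falls short of $\mathcal T_hV_{h+1,-2}$ by an amount in $[0,2b_2]$. This gives $f_{-2}\le\bar Q^\star_h\le f_2$ and (7).

By the same lemma, $3(\hat g+b_2)-f_{-2}^2-v$ equals
$$\mathbb P_h\big(V_{h+1,2}^2-(V^\star_{h+1})^2\big)+\big((\bar Q_h^\star)^2-f_{-2}^2\big)$$
plus a term in $[0,6b_2]$. Each displayed term lies in $[0,2\Delta]$ by (7). This proves (8).

For $\tau<k$, the induction hypothesis gives
$$0\le V^k_{h+1,1}-V^\star_{h+1}\le V^\tau_{h+1,2}-V^\tau_{h+1,-2}\le1.$$
So (7), (8) and Step 6 verify the hypotheses of Lemma A.1(b), which yields the bound on $\hat f_1$. By consistency of the oracle, for $\tau\le k$,
$$\bar Q_h^\star\le\hat f_1^k+b_1^k\le\mathcal T_hV^k_{h+1,1}+2b_1^k\le\mathcal T_hV^\tau_{h+1,2}+2b_1^\tau\le\hat f_2^\tau+b_2^\tau+2b_1^\tau.$$
Truncating completes the item-value inequalities.

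Finally, (1) and $\mathbf H^k\succeq\mathbf H^\tau$ give $u^\tau_{-3}\le u^k_{-1}\le u^\star\le u^k_1\le u^\tau_3$. Lemma A.2 and the monotonicity of $\Psi$ in $f$ now give the state-value inequalities at $h$. ∎

### A.5. Variances

**Lemma A.5.** $\langle v+\operatorname{Var}_p\bar Q^\star\rangle\le5K$.

*Proof.* Let $\mu_h=\mathbb E_p\bar Q_h^\star\le V_h^\star(s_h)$. The second moments of $\bar Q_h^\star$ cancel in expectation, so
$$\mathbb E_k\sum_h(v_h+\operatorname{Var}_p\bar Q_h^\star)=\mathbb E_k\sum_h\big(3r_h+V_{h+1}^\star(s_{h+1})^2-\mu_h^2\big)\le3+2\,\mathbb E_k\sum_h\big(V_h^\star(s_h)-\mu_h\big).$$
Here we shifted the index and used $V^2-\mu^2\le2(V-\mu)$. The last expectation telescopes to $V_1^\star(s_1)-\mathbb E_k\sum_hr_h\le1$. ∎

### A.6. Approximation Errors

Let $m_h$ be the largest value of $|R(A_h,u_c,f_j)-\mathbb E_pf_j|$ over $c\in\{\pm1,\pm3\}$ and $j\in\{1,\pm2\}$. Define
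$$e_h=m_h+\bar b_1(z_h)+J_h\bar b_2(z_h),\qquad\mathcal E=\langle e\rangle.$$

**Lemma A.6.** *We have*
$$\mathrm{Regret}(K)\le2\mathcal E,\qquad\langle\Delta\rangle\le K/\Lambda+4H\mathcal E,\qquad\langle J\rangle\le4\Lambda H^2\mathcal E.$$

*Proof.* Step 5 gives $V_{h,j_h}(s_h)\le\mathbb E_pf_{j_h}+m_h$. Since $j_h\le j_{h+1}$, Lemmas A.1(a) and A.4 give
$$f_{j_h}(z_h)\le f_{j_{h+1}}(z_h)\le\mathcal T_hV_{h+1,j_{h+1}}(z_h)+2\bar b_1(z_h)+2J_h\bar b_2(z_h).$$
The index $j_{h+1}$ is determined before the transition. Taking expectations and telescoping,
$$V_1^\star(s_1)\le V_{1,1}(s_1)\le\mathbb E_k\sum_h(r_h+2e_h).$$
This is the first claim.

If $J_h=1$ and $h<H$, the assortment offered at step $h+1$ attains $V_{h+1,2}$. It is also feasible in the maximizations defining $V_{h+1,-2}$. By (7),
$$(V_{h+1,2}-V_{h+1,-2})(s_{h+1})\le\mathbb E_p\Delta_{h+1}+2m_{h+1}.$$
Alternating this with the upper bound in (7) shows that, whenever $J_h=1$,
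$$\Delta_h(z_h)\le4\,\mathbb E\Big[\sum_{h'\ge h}e_{h'}\ \Big|\ \text{history through }z_h\Big].\tag{9}$$
Whenever $J_h=0$, we have $\Delta_h(z_h)\le\varepsilon$. Summing the two cases gives the second claim.

Now apply (9) at the first step with $J_h=1$, where $\Delta_h(z_h)>\varepsilon$. This gives $\varepsilon\,\mathbb E_kJ_H\le4\,\mathbb E_k\sum_he_h$. The third claim follows because $\sum_hJ_h\le HJ_H$. ∎

### A.7. Bounds on Bonuses

**Lemma A.7.** *Over any set of $n$ steps, $\bar b_2$ sums to $O\big(\sqrt{d_\nu H\ell_b(n+1)}\big)$. Also,*
$$\textstyle\sum\bar b_1\lesssim d_\nu H\ell_b+\sqrt{d_\nu H\ell\sum\sigma^2}.$$

*Proof.* With unit weights, $\bar b_2\lesssim\sqrt{\ell_b}\,(\min\{1,D_k\}+\zeta)$. Cauchy–Schwarz and Definition 3.3 give the first claim.

For the weighted data put $y=D_k/\bar\sigma$. Since $\bar\sigma\ge\nu$, we have $\sum\min\{1,y^2\}\le d_\nu H$. At most $d_\nu H$ steps have $y\ge1$, and each contributes at most $1$. At every other step, $D_k$ equals $\sigma y$ or $\Lambda\sqrt\ell\,y^2$, according to which term defines $\bar\sigma$. There,
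$$\bar b_1\lesssim\sqrt\ell\,\sigma y+\ell_by^2+\sqrt\ell\,\zeta.$$
Sum these inequalities and apply Cauchy–Schwarz. ∎

### A.8. Proof of Theorem 5.1

Let $Z=\Gamma H^2+d_\nu H^3\ell_b\Lambda$. We bound the three parts of $\mathcal E$, using (5) to pass between realized and expected sums.

*Choice errors.* By (6) and (7), $|f_j-\bar Q^\star|\le\Delta\le1$ for every $j$. Hence $\operatorname{Var}_pf_j\le2\operatorname{Var}_p\bar Q^\star+2\,\mathbb E_p\Delta$. Lemmas A.3, A.5 and A.6 and Cauchy–Schwarz give
$$\langle m\rangle\lesssim\langle\chi\rangle+\sqrt{\langle x^2\rangle\,\langle\operatorname{Var}_p\bar Q^\star+\Delta\rangle}\lesssim\frac{\Gamma H}{\kappa}+H\ell+\sqrt{(\Gamma+\ell)H\,(K+H\mathcal E)}.$$

*Weighted bonuses.* By (8) and Lemmas A.5–A.7,
$$\textstyle\sum\sigma^2\lesssim K+\sum v+\Lambda\sum\Delta+\sum\bar b_2\lesssim K+\Lambda H\mathcal E+d_\nu H^2\ell_b.$$
Here we used $\sum\bar b_2\lesssim H\sqrt{d_\nu\ell_bK}\le K+d_\nu H^2\ell_b$. Lemma A.7 then gives
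$$\langle\bar b_1\rangle\lesssim\sqrt{d_\nu HK\ell}+\sqrt{Z\mathcal E}+Z.$$

*Exploratory bonuses.* By Lemma A.6, $\sum J\lesssim\Lambda H^2\mathcal E+H\ell$. Applying Lemma A.7 to the steps with $J=1$ gives
$$\langle J\bar b_2\rangle\lesssim\sqrt{Z\mathcal E}+Z.$$

Adding the three bounds,
$$\mathcal E\lesssim\sqrt{\Gamma HK}+\sqrt{d_\nu HK\ell}+\Gamma H/\kappa+Z+\sqrt{Z\mathcal E}.$$
The AM–GM inequality absorbs the last term into the left side, at the cost of a constant multiple of $Z$. Since $\mathrm{Regret}(K)\le2\mathcal E$ and the three events of Section A.2 hold together with probability at least $1-\delta$, the theorem follows. ∎
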